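# The Price of Interpolation in Convergent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is lost when the function approximator of a reinforcement learning algorithm is required to interpolate. Suppose that some sup-norm non-expansion with $n$ parameters, however nonlinear, has error $\delta$ on a bounded, convex, symmetric class of value functions. We prove that a linear interpolative non-expansion with $O(n^2\log^3 n)$ basis points then has error $O(\delta\log n)$. Neither the square nor the logarithm in the error can be avoided. If averages may replace point values, $O(n\log n)$ of them suffice for error $O(\delta\log^3 n)$. Similar results hold, without any Lipschitz assumption, for every approximator whose fixed points are accurate.

## 1. Introduction

Value iteration can diverge when each backup is followed by a fit. The classical remedy, due to (Gordon, 1995) and (Tsitsiklis & Van Roy, 1996), is to make the fitting operator $\mathcal G$ a non-expansion in the supremum norm. The iteration

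$$V_{t+1}=\mathcal GTV_t,\tag{1}$$

where $T$ is the value backup operator, then converges in every discounted problem. The operator $\mathcal G$ may be nonlinear and may inspect the whole of $TV_t$.

Learning algorithms need more structure, since they see $TV_t$ only through noisy samples. In (Singh et al., 1995) each parameter tracks an average over a soft cluster of states. In (Szepesvári, 2001), and later in (Szepesvári & Smart, 2004), $\mathcal G$ is *interpolative*: its parameters are values at fixed basis points, and these values are reproduced exactly. Anchor states play a similar role in (Zanette et al., 2019). It is remarked in (Szepesvári, 2001) that iteration (1) itself has no need of interpolation. This suggests a question that we have not seen raised: *how much better than the best interpolator can an arbitrary non-expansion be?*

The closest results come from sampling recovery in the uniform norm. If a class lies within $\delta$ of an $n$-dimensional linear space, then $2n$ point values give error $O(\delta\sqrt n)$ (Krieg, Pozharska, Ullrich & Ullrich, 2024). For compact classes of continuous functions, $9^n$ values give error $5\delta$ (Kashin et al., 2023). Against adaptive randomized methods, point values can lose a factor of order $n$, up to logarithms (see Krieg, Novak & Ullrich, 2024). The gap to linear measurements has recently been narrowed for balls of reproducing kernel Hilbert spaces (Neumayer et al., 2026). None of these results supplies a non-expansion, so none guarantees that (1) converges.

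Nonlinear approximation under a Lipschitz constraint is studied in (Cohen et al., 2022). That work uses a theorem of (Godefroy & Kalton, 2003), which turns Lipschitz approximations of the identity into linear ones with the same constant, but does not control their rank.

Here we answer the question, up to logarithmic factors, for convex symmetric classes. For $m\ge Cn\log n$, the worst-case factor by which $m$ basis points fall behind $n$ arbitrary parameters is $1+n^2/m$. The polynomial loss is due entirely to the use of point values, since linearity costs only logarithms. The key idea is to study the sets on which the members of the class nearly attain their norm. A non-expansion with few parameters forces these sets to overlap, and convexity turns the overlaps into a small set of states that meets them all.

Section 2 fixes the notation and collects two tools. Section 3 recalls the algorithms to which the results apply. The main theorem, the lower bounds and the extensions are in Section 4. Section 5 lists what remains open.

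## 2. Definitions

The letters $C,c$ denote positive absolute constants whose values may change. Logarithms are natural unless a base is shown.

### 2.1 MDPs

The state space $\mathcal X$ is a measurable space with measurable singletons, and $B(\mathcal X)$ is the space of bounded measurable functions on it. We write $\|\cdot\|$ for the sup-norm, also on $\mathbb R^m$.

A Markov decision process (MDP) has a finite action set $\mathcal A$, bounded rewards and a discount factor $\gamma\in(0,1)$. Episodes may terminate, so transition kernels have mass at most one. The optimal value function $V^*$ is the fixed point of the $\gamma$-contraction $T$.

### 2.2 Approximators, Aggregators and Interpolators

A *class* is a nonempty convex set $\mathcal K\subset B(\mathcal X)$ with $\mathcal K=-\mathcal K$. Linear models and balls of smoothness norms are examples.

An *approximator with $n$ parameters* is a map $\mathcal G=F\circ R$, where $R:B(\mathcal X)\to\mathbb R^n$ is continuous and $F:\mathbb R^n\to B(\mathcal X)$ is arbitrary. Its *error* on $\mathcal K$ is $\sup_{V\in\mathcal K}\|\mathcal GV-V\|$. As in (DeVore et al., 1989), continuity enters only through the Borsuk–Ulam theorem: a continuous map from a sphere of a norm on $\mathbb R^{n+1}$ into $\mathbb R^n$ identifies two antipodal points.

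A *signed state* is a pair $\xi=(x,\sigma)$ with $\sigma=\pm1$, and we put $V(\xi)=\sigma V(x)$. Given distributions $\nu_1,\dots,\nu_m$ on signed states, let $\mathcal SV=(\nu_i(V))_{i\le m}$ be the vector of means. An *aggregator* is a map $\mathcal E\mathcal S$ with $\mathcal E:\mathbb R^m\to B(\mathcal X)$. By its Lipschitz constant we mean that of $\mathcal E$.

An *interpolator* is the special case $\mathcal E\mathcal P$, where $\mathcal PV=(V(x_i))_{i\le m}$ for distinct basis points $x_i$ and $\mathcal P\mathcal E=\mathrm{id}$.

The next proposition reduces the design of an aggregator to the choice of $\mathcal S$. It is a form of a standard duality in optimal recovery (Marchuk & Osipenko, 1975).

**Proposition 2.1.** *Let $\mathcal K$ be a class and $L\ge1$. Suppose that*

$$\|V\|\le L\|\mathcal SV\|+\Delta\qquad\text{for all }V\in\mathcal K.\tag{2}$$

*Then there is a linear $\mathcal E$ of norm at most $L$ such that $\mathcal E\mathcal S$ has error at most $3\Delta$. If $\mathcal S=\mathcal P$, we can make $\mathcal E\mathcal P$ an interpolator. Conversely, if a non-expansive aggregator, linear or not, has error $\Delta$, then (2) holds with $L=1$.*

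*Proof.* For each $x$, the minimax theorem gives

$$\min_{\|\phi\|_1\le L}\ \sup_{V\in\mathcal K}\,\big(V(x)-\phi^T\mathcal SV\big)=\sup_{V\in\mathcal K}\,\big(V(x)-L\|\mathcal SV\|\big)\le\Delta .$$

By symmetry, a minimizer satisfies $|V(x)-\phi^T\mathcal SV|\le\Delta$ on $\mathcal K$.

To choose $\phi$ measurably, take $V_1,V_2,\dots\in\mathcal K$ with $\{\mathcal SV_j\}$ dense in $\mathcal S\mathcal K$. The set of $\phi$ with $\|\phi\|_1\le L$ that satisfy the last inequality for every $V_j$ is nonempty and compact. As a function of the sequence $(V_j(x))_j$ it has a closed graph, so it admits a measurable selection $\phi(x)$. When $\mathcal S=\mathcal P$, reset $\phi(x_i)$ to the $i$th unit vector.

Put $\mathcal E\theta=\phi^T\theta$. By (2) applied to $(V-V_j)/2$, we have $\|V-V_j\|\le L\|\mathcal SV-\mathcal SV_j\|+2\Delta$. Density now gives the error bound.

For the converse, $2\|V\|\le2\Delta+\|\mathcal E\mathcal SV-\mathcal E(-\mathcal SV)\|\le2\Delta+2\|\mathcal SV\|$. □

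### 2.3 Sampling with a Margin

Consider a family of pairs of sets $A\subset B\subset\Omega$. It *shatters* $S\subset\Omega$ if, for every $S'\subset S$, some pair has $S'\subset A$ and $B\cap(S\setminus S')=\emptyset$. Its *dimension* is the largest size of a shattered set.

We use the quasipolynomial Sauer lemma of (Alon et al., 2021). It states that if the dimension is at most $D\ge1$ and $|\Omega|\le N$, $N\ge2$, then there is a collection $\mathcal H$ of at most $\exp(CD\log^2N)$ sets such that every pair has $A\subset H\subset B$ for some $H\in\mathcal H$. The usual symmetrization argument gives the following consequence.

**Lemma 2.2.** *Let $\Omega$ be finite, let the dimension be at most $D\ge1$, and let $M\ge2$. For every distribution $\mu$ on $\Omega$ there is an empirical distribution $\hat\mu$ of $M$ points such that all pairs satisfy*

$$\mu(A)\le2\hat\mu(B)+\varepsilon,\qquad\hat\mu(A)\le2\mu(B)+\varepsilon,\qquad\text{where }\varepsilon=CD(\log^2M)/M .$$

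*Proof.* Draw two independent samples $(\omega_j)$, $(\omega_j')$ of size $M$ from $\mu$, with empirical distributions $\hat\mu,\hat\mu'$. Let $Z=\sup(\hat\mu'(A)-2\hat\mu(B))^+$. By Jensen's inequality, both $\sup(\mu(A)-2\hat\mu(B))^+$ and $\sup(\hat\mu(A)-2\mu(B))^+$ have mean at most $EZ$. Hence for some sample their sum is at most $2EZ$.

Condition on the unordered pairs $\{\omega_j,\omega_j'\}$. Take $\mathcal H$ for the set of sampled points, and add the empty set to it. Then

$$MZ\le\max_{H\in\mathcal H}\sum_j\zeta_j(H),\qquad \zeta_j(H)=\chi_H(\omega_j')-2\chi_H(\omega_j).$$

For fixed $H$ the $\zeta_j$ are independent, and each is $0$, $-1$, or uniform on $\{1,-2\}$. Thus $E(3/2)^{\zeta_j}\le1$, and the conditional mean of $MZ$ is at most $\log_{3/2}|\mathcal H|$. □

## 3. The Algorithms

If $\mathcal G$ has Lipschitz constant $L<1/\gamma$, then (1) converges to the fixed point $\hat V$ of $\mathcal GT$, and

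$$\|\hat V-V^*\|\le\frac{\|\mathcal GV^*-V^*\|}{1-\gamma L}.\tag{3}$$

For an aggregator, such a fixed point can also be learned from simulated transitions. Work over $\mathcal X\times\mathcal A$ in place of $\mathcal X$. For each $i$, draw a signed pair $((X,A),\sigma)$ from $\nu_i$, simulate a reward $r$ and a successor $Y$, and set

$$\theta_{t+1,i}=(1-\alpha_t)\theta_{t,i}+\alpha_t\,\sigma\big\{r+\gamma\max_b(\mathcal E\theta_t)(Y,b)\big\},\qquad\alpha_t=\tfrac1{t+1}.\tag{4}$$

The maximum is read as zero on termination. For $\mathcal S=\mathcal P$, this is an instance of the RLI algorithm of (Szepesvári, 2001).

The mean target $\mathcal ST\mathcal E\theta$ is a max-norm contraction in $\theta$. The noise is a martingale difference with conditional variance $O(1+\|\theta_t\|^2)$. Under these conditions $\theta_t$ converges w.p.1 to the fixed point (Tsitsiklis, 1994), and (3) holds for the limiting action values. What remains to be understood is how small the numerator of (3) can be made.

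## 4. Results

### 4.1 Analysis of Caps

Let $\mathcal K$ be a class contained in the ball of radius $\rho$ about the origin. Let $\mathcal G$ have $n\ge2$ parameters and let $\delta>0$. In this subsection we assume that

$$\|\mathcal GU-V\|\le\|U-V\|+\delta\qquad\text{whenever }\|U\|\le\rho\text{ and }V\in\mathcal K.\tag{5}$$

Every non-expansion with error at most $\delta$ satisfies (5).

Define the *deficits* $d(V,x)=\|V\|-|V(x)|$ and $d(V,\xi)=\|V\|-V(\xi)$. The *cap* of $V$ is the nonempty set $\{x:d(V,x)<3\delta\}$. We first combine the Borsuk–Ulam theorem with the peaking argument of (Korovkin, 1953).

**Lemma 4.1.** *Among any $W_0,\dots,W_n\in\mathcal K$, two have intersecting caps.*

*Proof.* Suppose that the caps $\Gamma_j$ are disjoint. None of them is all of $\mathcal X$, so $3\delta\le\|W_j\|\le\rho$ and $W_j$ does not vanish on $\Gamma_j$. For $a\in\mathbb R^{n+1}$ with $\|a\|=3\delta/2$, put

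$$U_a=\sum_ja_j\,\chi_{\Gamma_j}\operatorname{sign}W_j .$$

For some $a$ we have $\mathcal GU_a=\mathcal GU_{-a}$, and we may assume that $a_j=3\delta/2$ for some $j$. Checking on and off $\Gamma_j$ shows that

$$\|U_a-W_j\|=\|U_{-a}+W_j\|\le\|W_j\|-3\delta/2.$$

By (5), the function $\mathcal GU_a$ lies within $\|W_j\|-\delta/2$ of both $W_j$ and $-W_j$. This is impossible. □

The next step is a greedy covering with exponential weights. Lemma 4.1 forces its potential to drop every $n$ steps.

**Lemma 4.2.** *For any $V_1,\dots,V_N\in\mathcal K$ there are at most $n(1+\log_4N)$ states such that each $V_j$ has deficit at most $30\delta\log(20N)$ at one of them.*

*Proof.* Let $w_j(x)=\exp(-d(V_j,x)/(30\delta))$ and $J_1=\{1,\dots,N\}$. While $J_t\ne\emptyset$, put

$$\psi_t=\sup_x\sum_{j\in J_t}w_j(x)\in[1,N],$$

and choose $x_t$ at which the sum is at least $0.95\psi_t$. Let

$$S_t=\{j\in J_t:w_j(x_t)\ge1/(20N)\},\qquad J_{t+1}=J_t\setminus S_t.$$

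The functions indexed by $S_t$ have the required deficit at $x_t$. Moreover, $s_t:=\sum_{j\in S_t}w_j(x_t)\ge0.9\psi_t$.

Put $\lambda_j=w_j(x_t)/s_t$ for $j\in S_t$, and choose signs $\sigma_j$ with $\sigma_jV_j(x_t)=|V_j(x_t)|$. Then $W_t=\sum_{j\in S_t}\lambda_j\sigma_jV_j$ belongs to $\mathcal K$. If $y$ is in its cap, then

$$\sum_{j\in S_t}\lambda_j|V_j(y)|\ \ge\ |W_t(y)|\ \ge\ W_t(x_t)-3\delta\ =\ \sum_{j\in S_t}\lambda_j|V_j(x_t)|-3\delta.$$

Jensen's inequality therefore gives

$$\sum_{j\in S_t}w_j(y)=s_t\sum_{j\in S_t}\lambda_j\exp\frac{|V_j(y)|-|V_j(x_t)|}{30\delta}\ \ge\ s_te^{-0.1}\ \ge\ 0.8\psi_t .$$

Suppose that the caps of $W_t$ and $W_u$ meet, where $t<u$. Since $S_t$ and $S_u$ are disjoint subsets of $J_t$, we get $\psi_t\ge0.8(\psi_t+\psi_u)$, that is, $\psi_u\le\psi_t/4$.

The sequence $\psi_t$ is nonincreasing, so Lemma 4.1 yields $\psi_{t+n}\le\psi_t/4$ whenever step $t+n$ takes place. As $1\le\psi_t\le N$, the bound on the number of steps follows. □

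To remove the dependence on $N$ we need two dimension bounds. Fix a level $u\ge0$. Call $(V,\xi)$ *near* if $d(V,\xi)\le u$, and *far* if $d(V,\xi)>u+3\delta$. Each $V\in\mathcal K$ defines a pair $A\subset B$ of sets of signed states: those that are near and those that are not far. In the same way, each signed state defines a pair of subsets of $\mathcal K$.

**Lemma 4.3.** *At every level, both families of pairs have dimension at most $2n+1$.*

*Proof.* Let $a\mapsto W_a$ be an odd continuous map from a sphere in $\mathbb R^{n+1}$ into $\mathcal K$. For some $a$ we have $\mathcal GW_a=\mathcal G(-W_a)$, and then (5) with $U=V$ gives $\|W_a\|\le\delta$. In each case we contradict this by constructing such a map with $\|W_a\|\ge3\delta/2$ for all $a$.

Suppose that the signed states $\xi_0,\xi_0',\dots,\xi_n,\xi_n'$ are shattered. For each $\sigma\in\{\pm1\}^{n+1}$ there is then $V_\sigma\in\mathcal K$ with

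$$\sigma_j\big(V_\sigma(\xi_j)-V_\sigma(\xi_j')\big)\ge3\delta\quad\text{for all }j.$$

We may take $V_{-\sigma}=-V_\sigma$. For $\|a\|=1$ let $W_a=\sum_\sigma V_\sigma\prod_j(1+\sigma_ja_j)/2$. If $|a_j|=1$, only terms with $\sigma_j=a_j$ contribute, so $|W_a(\xi_j)-W_a(\xi_j')|\ge3\delta$.

Suppose next that $V_0,\dots,V_n\in\mathcal K$ are shattered. For $\|a\|_1=1$ let $W_a=\sum_ja_jV_j$. Choose $\xi$ near for the indices with $a_j>0$ and far for the others, and choose $\xi'$ with the opposite pattern. Then

$$W_a(\xi)-W_a(\xi')=\sum_ja_j\big(d(V_j,\xi')-d(V_j,\xi)\big)\ge3\delta.\qquad\square$$

We now pass from small subfamilies to the whole class. The route, duality followed by sampling, is that of (Alon & Kleitman, 1992).

**Proposition 4.4.** *There are numbers $M\le Cn^2\log^3n$, $2\le k\le Cn\log n$ and $\tau\le C\delta\log n$, and signed states $\xi_1,\dots,\xi_M$, with the following property. Every $V\in\mathcal K$ has $d(V,\xi_i)\le\tau$ for at least $M/k$ indices $i$.*

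*Proof.* Put

$$M=\lceil C_0n^2\log^3n\rceil,\qquad k_0=2n(1+\log_4M),\qquad\tau_0=30\delta\log(20M).$$

If the absolute constant $C_0$ is large enough, Lemma 2.2 with $D=2n+1$ holds with $\varepsilon\le1/(8k_0)$.

First consider a finite set $\mathcal F\subset\mathcal K$ and any distribution $\pi$ on it. Apply Lemmas 2.2 and 4.3 at level $\tau_0$ to obtain an empirical distribution $\hat\pi$ of $M$ functions. By Lemma 4.2, there are at most $k_0$ signed states such that each sampled function is near one of them. Hence some $\xi$ is near with $\hat\pi$-probability at least $1/k_0$. It follows that

$$\pi\{V:d(V,\xi)\le\tau_0+3\delta\}\ge1/(4k_0).$$

Only finitely many subsets of $\mathcal F$ occur here, and $\pi$ was arbitrary. The minimax theorem thus gives a finitely supported $\mu$ with

$$\mu\{\xi:d(V,\xi)\le\tau_0+3\delta\}\ge1/(4k_0)\qquad\text{for all }V\in\mathcal F.$$

Apply Lemmas 2.2 and 4.3 to $\mu$ at level $\tau_0+3\delta$. This proves the claim for $\mathcal F$, with $k=16k_0$ and deficit $\tau_1=\tau_0+6\delta$.

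Now let $V_1,\dots,V_p\in\mathcal K$ have pairwise distances greater than $3\tau_1$. Apply the finite case to the functions $(V_i-V_j)/2$. On the resulting $M$ signed states, the $V_i$ give points of $[-\rho,\rho]^M$ at pairwise distances greater than $\tau_1$. Thus $p\le(1+2\rho/\tau_1)^M$.

Consequently $\mathcal K$ has a finite $3\tau_1$-net. Apply the finite case to this net. Since $d(\cdot,\xi)$ is 2-Lipschitz, the claim holds on $\mathcal K$ with $\tau=7\tau_1$. □

### 4.2 A Regeneration Lemma

Proposition 4.4 already provides basis points. To replace them by $O(k)$ averages, we prove a quantitative form of the existence of small sets for Markov chains (see Meyn & Tweedie, 1993, Chapter 5). The telescoping of entropies below is borrowed from the theory of random walks (Kaimanovich & Vershik, 1983).

**Lemma 4.5.** *Let $P$ be a Markov kernel on a finite set. Suppose that $P(x,\cdot)\le k\mu$ for all $x$, where $\mu$ is a distribution and $k\ge2$. Then there are at most $2k$ distributions $\nu_i$ such that, for every $\tau\ge0$ and every $f\ge0$ with $Pf\le f+\tau$,*

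$$\min_i\nu_i(f)\le C(\min f+\tau\log^2k).$$

*Proof.* Write $P^j_x=P^j(x,\cdot)$. For $i,j\ge1$ let

$$h_j(x)=\mathrm{KL}(P^j_x\,\|\,\mu)\in[0,\log k],\qquad b_{i,j}(x)=\sum_zP^i(x,z)\,\|P^j_z-P^{i+j}_x\|_1 .$$

Markov kernels contract the $\ell^1$ norm, so $b_{i,j}$ is nonincreasing in $j$. By the inequalities of Jensen and Pinsker,

$$b_{i,j}(x)^2\le2\sum_zP^i(x,z)\,\mathrm{KL}(P^j_z\,\|\,P^{i+j}_x)=2\big(P^ih_j(x)-h_{i+j}(x)\big).$$

Let $\ell=\lceil512\log k\rceil$, and let $(X_t)$ be the chain with any initial law. Bound $b_{i,i\ell}(X_{t_0+ri})$ by $b_{i,i(\ell-r)}(X_{t_0+ri})$, and put $g_r=Eh_{i(\ell-r+1)}(X_{t_0+ri})$. For every $t_0$ we obtain

$$\sum_{r=0}^{\ell-1}E\,b_{i,i\ell}(X_{t_0+ri})^2\le2\sum_{r=0}^{\ell-1}(g_{r+1}-g_r)\le2\log k.\tag{6}$$

Put $J=\ell(\ell+1)$. Call $x$ *good* if $b_{1,\ell}(x)\le1/8$ and $b_{\ell+1,J}(x)\le1/8$.

The set $\{0,\dots,J-1\}$ splits into $\ell+1$ progressions of length $\ell$, with step $1$ and also with step $\ell+1$. Let $t$ be uniform on this set. By (6) and Markov's inequality, $X_t$ fails to be good with probability at most $256(\log k)/\ell\le1/2$. If the chain starts at a minimizer of $f$, then $Ef(X_t)\le\min f+J\tau$. Hence some good $x$ satisfies

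$$f(x)\le2(\min f+J\tau).\tag{7}$$

We now construct the distributions, without reference to $f$. For good $y$, let

$$S_y=\{z:\|P_z^\ell-P_y^{\ell+1}\|_1\le1/4\}.$$

Then $P(y,S_y)\ge1/2$, so $\mu(S_y)\ge1/(2k)$. Take a maximal collection of good states whose sets $S_y$ are disjoint, and call them *centres*. There are at most $2k$ centres. Every good $x$ has a centre $y$ with $S_x\cap S_y\ne\emptyset$, and so

$$\|P_x^{\ell+1}-P_y^{\ell+1}\|_1\le1/2.\tag{8}$$

For a centre $y$, let $m_y(v)$ be a median of $P^J(z,v)$ when $z\sim P_y^{\ell+1}$. A median of a random variable $Y$ differs from $EY$ by at most $E|Y-EY|$. Therefore

$$\sum_vm_y(v)\ge1-b_{\ell+1,J}(y)\ge7/8.$$

Let $\nu_y$ be $m_y$ normalized to have mass one.

Take $x$ as in (7) and $y$ as in (8). For each $v$, the set $\{z:P^J(z,v)\ge m_y(v)\}$ has mass at least $1/2$ under $P_y^{\ell+1}$, hence at least $1/4$ under $P_x^{\ell+1}$. Thus

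$$P_x^{\ell+1+J}\ge m_y/4\ge\nu_y/5.$$

Since $f\ge0$, it follows that $\nu_y(f)\le5\big(f(x)+(\ell+1)^2\tau\big)$. Together with (7), this proves the lemma. □

### 4.3 The Main Theorem

**Theorem 4.6.** *Let $\mathcal K$ be a bounded class. Suppose that some non-expansion with $n\ge2$ parameters has error at most $\delta>0$ on $\mathcal K$, or more generally that (5) holds. Then there exist the following linear non-expansions:*

*(i) an interpolator with at most $Cn^2\log^3n$ basis points and error at most $C\delta\log n$;*

*(ii) an aggregator with at most $Cn\log n$ parameters and error at most $C\delta\log^3n$;*

*(iii) for each $m\ge Cn\log n$, an interpolator with at most $m$ basis points and error at most $C\delta(1+n^2/m)\log^5n$.*

*In each case (2) holds with $L=1$ and with $\Delta$ equal to the stated error bound.*

*Proof.* By Proposition 2.1 it suffices to establish (2). Take $\xi_1,\dots,\xi_M$, $k$ and $\tau$ from Proposition 4.4.

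(i) Use the states underlying the $\xi_i$ as basis points. Then $\|V\|\le\|\mathcal PV\|+\tau$.

(ii) Let $\mu$ be uniform on $\{1,\dots,M\}$, and identify the index $i$ with $\xi_i$. For $V\in\mathcal K$, conditioning $\mu$ on $\{d(V,\cdot)\le\tau\}$ gives a distribution $\nu\le k\mu$ with $\nu(V)\ge\|V\|-\tau$. The minimax theorem therefore shows that, for each $i$,

$$\min_{\nu\le k\mu}\ \sup_{V\in\mathcal K}\big(V(\xi_i)-\nu(V)\big)\le\tau .$$

Let $P(i,\cdot)$ be a minimizing distribution. For every $V\in\mathcal K$, the function $f(i)=d(V,\xi_i)$ satisfies $f\ge0$, $Pf\le f+\tau$ and $\min f\le\tau$. Lemma 4.5 yields $\nu_1,\dots,\nu_p$, with $p\le2k$, such that

$$\min_j\nu_j\big(d(V,\cdot)\big)\le\Delta:=C\delta\log^3n\qquad\text{for all }V\in\mathcal K.\tag{9}$$

This implies (2).

(iii) By (ii), $\mathcal K$ lies within $3\Delta$ of a linear space of dimension at most $p$. By Carathéodory's theorem, each $\nu_j$ agrees on this space with a distribution $\nu_j'$ having at most $p+1$ atoms. Then $|\nu_j'(V)-\nu_j(V)|\le6\Delta$ on $\mathcal K$, so the $\nu_j'$ satisfy (9) with $7\Delta$.

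Let $l=\min\{\lfloor m/p\rfloor,p+1\}\ge1$. Keep the $l$ heaviest atoms of each $\nu_j'$, or all of them if there are fewer. They carry mass at least $l/(p+1)$. Deficits are nonnegative, so every $V\in\mathcal K$ has deficit at most

$$7\Delta(p+1)/l\le C\Delta(1+p^2/m)$$

at some retained atom. Use the underlying states as basis points. □

The bounds depend on neither the state space nor the radius of the class. Suppose that $\mathcal K$ is a class of action-value functions containing the optimal one. By (3), algorithm (4) with the interpolator of (i) converges w.p.1 to within $C\delta\log n/(1-\gamma)$ of it. The corresponding guarantee for the original operator, used with a known model, is $\delta/(1-\gamma)$.

The theorem also covers $\mathcal K=\mathcal K_0+\mathbb R$, where $\mathcal K_0$ is a class bounded by $\rho$ and $\mathcal G$ is a non-expansion with error at most $\delta$ on $\mathcal K$. Apply it to $\mathcal K_0+[-\rho,\rho]$. Inequality (2) for $V+\rho\ge0$ gives $\sup V\le\max_j\bar\nu_j(V)+\Delta$, where $\bar\nu_j$ is the state marginal of $\nu_j$. Hence these unsigned distributions satisfy (2) on all of $\mathcal K$. The resulting $\mathcal E$ has norm at most one and must reproduce constants, so its weights are nonnegative and sum to one. We obtain averagers in the sense of (Gordon, 1995).

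### 4.4 Lower Bounds

In both constructions below, the class is invariant under adding constants. The functions that violate (2) have norms bounded independently of $\mathcal S$. Intersecting with a large ball therefore gives bounded classes with the same properties.

**Theorem 4.7.** *Let $n$ be even and $1\le m\le n^2/8$. There are $\delta>0$ and a class on which a linear non-expansion with $n$ parameters has error at most $\delta$, while every non-expansive interpolator with $m$ basis points has error at least $\delta n^2/(16m)$.*

*Proof.* Put $k=n/2$ and $\Lambda=k^2/m-1\ge k^2/(2m)\ge1$. The states are the cells $(i,j)$ of a $k\times k$ grid and $k$ further states $y_j$. The class consists of the functions

$$V(i,j)=z+a_i+b_j/\Lambda,\qquad V(y_j)=z+b_j,$$

where $z\in\mathbb R$, $|a_i|\le2$, $|b_j|\le\Lambda$ and $\sum_jb_j=0$. Define

$$\mathcal GU(y_j)=U(y_j),\qquad\mathcal GU(i,j)=\Big(1-\frac1\Lambda\Big)\frac1k\sum_lU(i,l)+\frac{U(y_j)}\Lambda .$$

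This is a non-expansion with $2k$ parameters. Its error at $(i,j)$ is $|a_i|/\Lambda\le\delta:=2/\Lambda$.

Given $m$ basis points, some row $i$ contains at most $k/(\Lambda+1)$ of them. Let $S$ be the set of their columns. Take $a_i=2$, all other $a_{i'}=0$, and $z=\Lambda$. Put $b_j=-\Lambda$ on $S$ and $b_j=\Lambda|S|/(k-|S|)\in[0,1]$ elsewhere.

The resulting $V$ is nonnegative. It is at most $\Lambda+1$ at every basis point, and at least $\Lambda+2$ somewhere in row $i$. By Proposition 2.1, the error of the interpolator is at least $1=\delta\Lambda/2\ge\delta n^2/(16m)$. □

Thus Theorem 4.6(iii) is sharp up to logarithms, and the error bound in (i) requires $cn^2/\log n$ points in general.

Next we show that the factor $\log n$ in (i) has exactly the right order. The example uses a truncated form of the entropy-like functional of (Ribe, 1979) and (Kalton & Peck, 1979), which is almost additive but far from linear. We combine it with the polynomial test design of (Kautz & Singleton, 1964).

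**Theorem 4.8.** *For all large $n$ there is a class on which a non-expansion with $n$ parameters has error at most $20$, while every non-expansive aggregator with at most $\exp(cn^{1/4})$ parameters has error at least $c\log n$.*

*Proof.* Let $s\ge2$ be the largest integer with $64s^4+1\le n$. Choose a prime $q\in[4s^2,8s^2]$, and put $h=\log(1+2s)$. Let $I$ be the set of the $q^s$ polynomials of degree less than $s$ over $\mathbb F_q$.

The state space is the disjoint union of $\mathcal X_1=\{x\in\mathbb R_+^I:\|x\|_1\le2\}$ and $\mathcal X_2=\mathbb F_q^2$. For $\lambda\in\mathbb R^I$ define

$$V_\lambda(x)=\sum_i\lambda_i\log(1+sx_i)\ \text{ on }\mathcal X_1,\qquad V_\lambda(u,v)=-4sh\sum_{i:\,i(u)=v}\lambda_i\ \text{ on }\mathcal X_2 .$$

Let $\mathcal K=\{V_\lambda+z:\|\lambda\|_1\le1,\ z\in\mathbb R\}$. A member of $\mathcal K$ determines $\lambda$ and $z$. Put

$$\Psi(\lambda)=\sum_i\lambda_i\log(1+s|\lambda_i|),$$

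and let $r(\lambda)\in\mathbb R^{q^2+1}$ list $\Psi(\lambda)$ and the values of $V_\lambda$ on $\mathcal X_2$. We claim that, for $\|\lambda\|_1,\|\lambda'\|_1\le1$ and $w=\lambda-\lambda'$,

$$\Big|\sup V_w-\max_p\big(r_p(\lambda)-r_p(\lambda')\big)\Big|\le10.\tag{10}$$

Suppose first that $w_i<-1/s$ for some $i$. Distinct polynomials agree at fewer than $s$ points. Hence the average over $u$ of $\sum_{j:\,j(u)=i(u)}w_j$ is at most $-1/s+2s/q\le-1/(2s)$, and $V_w\ge2h$ somewhere on $\mathcal X_2$. Both $\sup_{\mathcal X_1}V_w$ and $\Psi(\lambda)-\Psi(\lambda')$ are at most $2h$. So the two terms in (10) are equal.

Suppose now that $w_i\ge-1/s$ for all $i$. We use the elementary inequality

$$t\log(1+sx)-t\log(1+st)\le x\qquad(t,x\ge0).\tag{11}$$

Together with the choice $x=w^+$, it gives

$$\Psi(w^+)\le\sup_{\mathcal X_1}V_w\le\Psi(w^+)+2.$$

Since the negative entries of $w$ have size at most $1/s$, we also have $|\Psi(w^+)-\Psi(w)|\le2$.

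Finally, let $a_i=|\lambda_i|+|\lambda_i'|$. By (11), on $[-a_i,a_i]$ the function $t\log(1+s|t|)$ is within $a_i$ of the linear function $t\log(1+sa_i)$. Therefore

$$|\Psi(\lambda)-\Psi(\lambda')-\Psi(w)|\le3\sum_ia_i\le6.$$

These three estimates prove (10).

Define $\tilde R_p(V_\lambda+z)=r_p(\lambda)+z$. By (10) applied to $\pm w$, the map $\tilde R$ preserves distances in $\mathcal K$ up to an additive error of $10$. Following (McShane, 1934), set

$$R_p(U)=\inf_{V\in\mathcal K}\big(\tilde R_p(V)+\|U-V\|\big),\qquad F(\theta)(x)=\inf_{V\in\mathcal K}\big(V(x)+\|\theta-RV\|\big).$$

On $\mathcal K$ we have $\tilde R_p-10\le R_p\le\tilde R_p$. Hence $\|RV-RV'\|\ge\|V-V'\|-20$, and so $V-20\le F(RV)\le V$. Both maps are thus finite non-expansions. Each $F(\theta)$ is bounded and upper semicontinuous, hence lies in $B(\mathcal X)$. The required operator is $F\circ R$.

Consider any aggregator with $m\le q^s/(2s)$ parameters and state marginals $\bar\nu_j$. Let $e_i$ be the unit vectors of $\mathbb R^I$. Since $\sum_iV_{e_i}^+\le2s$ everywhere, some $i$ has $\sum_j\bar\nu_j(V_{e_i}^+)\le1$.

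The function $V=V_{e_i}+4sh$ is nonnegative and has norm $4sh+h$, whereas $\|\mathcal SV\|\le4sh+1$. By Proposition 2.1, the error is at least $h-1\ge c\log n$. Since $q^s/(2s)\ge\exp(cn^{1/4})$, the theorem follows. □

The same design shows that the hypotheses of Theorem 4.6 are needed. Take $\mathcal X=I$ and

$$\mathcal GU(i)=\min_u\max_{j:\,j(u)=i(u)}U(j),$$

a variant of the sketch of (Cormode & Muthukrishnan, 2005). This non-expansion has $q^2$ parameters. Averaging over $u$ shows that $V\le\mathcal GV\le V+s/q$ on the convex set $\{V\ge0:\|V\|_1\le1\}$. Yet every interpolator with fewer than $q^s$ points has error at least $1/2$ there. So symmetry cannot be dropped.

Likewise, $U\mapsto\mathcal G(U^+)-\mathcal G(U^-)$ has $2q^2$ parameters and error at most $s/q$ on the symmetric set $\{\|V\|_1\le1\}$. So the theorem fails if $\mathcal G$ is allowed Lipschitz constant $2$.

### 4.5 Adaptive Representations

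Decision trees and adaptive grids depend discontinuously on the function being fitted. For them it is natural to count bits, and Theorem 4.6 remains true with this count.

**Proposition 4.9.** *The conclusions of Theorem 4.6 hold for any map $\mathcal G$ that satisfies (5) and takes at most $2^n$ values on the ball $\|U\|\le\rho$.*

*Proof.* The parameters were used only in Lemmas 4.1 and 4.3.

In Lemma 4.1, two distinct vectors $a,a'\in\{\pm3\delta/2\}^{n+1}$ have $\mathcal GU_a=\mathcal GU_{a'}$. They have opposite signs in some coordinate, which is all that the proof needs.

In the first part of Lemma 4.3, the $2^{n+1}$ functions $V_\sigma$ are at least $3\delta$ apart. Their images under $\mathcal G$ would therefore be distinct, which is impossible.

In the second part, $D$ shattered functions satisfy $\|\sum_ja_jV_j\|\ge(3\delta/2)\|a\|_1$. The fibres of $\mathcal G$ then cover the unit ball of $\ell_1^D$ by $2^n$ sets of diameter at most $4/3$. The isodiametric inequality for normed spaces gives $2^n(2/3)^D\ge1$, so $D\le2n$. □

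### 4.6 Relaxing the Non-expansion Requirement

Non-expansiveness is only a sufficient condition for (1) to behave well. We now replace it by a requirement on the outcome. Call $\mathcal G$ *$(\gamma,\eta)$-reliable* on $\mathcal K$ if, in every MDP with discount factor $\gamma$ and $V^*\in\mathcal K$, every fixed point of $\mathcal GT$ lies within $\eta$ of $V^*$. This holds whenever, in all these MDPs, (1) satisfies $\limsup_t\|V_t-V^*\|\le\eta$ from every starting point.

In this subsection $\mathcal K$ is a class with $\mathcal K+\mathbb R=\mathcal K$, and no boundedness is assumed. The next proof adapts the idea of (Gordon, 1995) of building a bad MDP from an exaggerated difference.

**Proposition 4.10.** *If $\mathcal G$ is $(\gamma,\eta)$-reliable, then for all $U\in B(\mathcal X)$ and $V\in\mathcal K$,*

$$\|\mathcal GU-V\|\le\|U-V\|+\frac{1-\gamma}\gamma\big(2\|U-V\|+\eta\big).\tag{12}$$

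*Proof.* Put $u=\|U-V\|$ and $W=V-u-\eta\in\mathcal K$, so that $0\le U-W\le2u+\eta$. Suppose that $g:=(\mathcal GU-W)(x_0)>(2u+\eta)/\gamma$ for some $x_0$.

Consider the one-action MDP that moves from $x$ to $x_0$ with probability $p(x)=(U-W)(x)/(\gamma g)$ and terminates otherwise. Give it the reward $W(x)-\gamma p(x)W(x_0)$. Then $V^*=W$ and

$$T\mathcal GU=W+\gamma gp=U.$$

Thus $\mathcal GU$ is a fixed point of $\mathcal GT$ with error at least $g>\eta$, a contradiction. Hence $\mathcal GU-V\le(2u+\eta)/\gamma-u-\eta$, which is the right side of (12). The lower bound follows in the same way from $W=V+u+\eta$. □

**Theorem 4.11.** *Suppose that some approximator with $n\ge2$ parameters is $(\gamma,\eta)$-reliable on $\mathcal K$, where $\eta>0$. Let $\beta=C(1-\gamma)\log n$ and assume that $\beta<1/2$. Then there is a linear interpolator $\mathcal G'$ with at most $Cn^2\log^3n$ basis points and norm at most $1/(1-\beta)$ that has the following property. In every MDP with discount factor $\gamma'\le1-2\beta$, the map $\mathcal G'T$ is a contraction, and its fixed point is within $\eta$ of $V^*$ whenever $V^*\in\mathcal K$.*

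*The same holds for an aggregator with at most $Cn\log n$ parameters, with $\beta=C(1-\gamma)\log^3n$.*

*Proof.* Since $C$ is large, $\gamma\ge1/2$. Let $\rho=\eta/3$ and $\mathcal K_\rho=\{V\in\mathcal K:\|V\|\le\rho\}$. By (12), condition (5) holds on $\mathcal K_\rho$ with $\delta=14(1-\gamma)\rho$. Theorem 4.6 gives an $\mathcal S$ of the required kind with

$$\|V\|\le\|\mathcal SV\|+\beta\rho\qquad\text{on }\mathcal K_\rho.$$

If $V\in\mathcal K$ and $\|V\|>\rho$, rescaling $V$ to norm $\rho$ gives $(1-\beta)\|V\|\le\|\mathcal SV\|$. So (2) holds on all of $\mathcal K$ with $L=1/(1-\beta)$ and $\Delta=\beta\rho$.

Proposition 2.1 now provides $\mathcal G'$ with error at most $\beta\eta$. Finally, $\gamma'L\le(1-2\beta)/(1-\beta)\le1-\beta$, and (3) completes the proof. □

An interpolator thus matches the accuracy of any reliable approximator, at an effective horizon shorter by a factor $O(\log n)$.

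This shortening is unavoidable. Let $\mathcal E\mathcal P$ be $(\gamma',\eta)$-reliable, with $\mathcal E$ arbitrary. Given $V\in\mathcal K$, let $U$ vanish at the basis points and equal $V$ elsewhere. Then $U$ and $-U$ have the same image, so (12) gives

$$\|V\|-\|\mathcal PV\|\le\frac{1-\gamma'}{\gamma'}\,(2\|V\|+\eta).$$

The operator of Theorem 4.8 is $(\gamma,\eta)$-reliable for every $\gamma$, with $\eta=20/(1-\gamma)$. Take $V$ from the proof of that theorem, and take $\gamma$ so close to one that $\eta\ge2\|V\|$. With at most $\exp(cn^{1/4})$ basis points, we must then have $(1-\gamma')/\gamma'\ge c(1-\gamma)\log n$.

## 5. Conclusion

We have compared interpolative non-expansions with arbitrary ones on convex symmetric classes of value functions. Up to logarithms, insisting on interpolation squares the number of parameters in the worst case, while insisting only on linearity leaves it unchanged. With any polynomial budget of basis points beyond $Cn^2\log^3n$, the worst-case loss in accuracy is $\Theta(\log n)$. Giving up non-expansiveness offers little escape, as long as all fixed points are to remain accurate.

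These are existence results, and the learning algorithm (4) assumes a simulator. Three problems remain:

(i) Determine the exact loss for aggregators with nearly $n$ parameters, which we have placed between $\log n$ and $\log^3n$.

(ii) Find the basis points efficiently from a description of the class.

(iii) Decide when the distributions $\nu_i$ can be realized by the spatial smoothing factors of (Szepesvári, 2001), so that nearly $n$ parameters suffice along a single trajectory.

## References

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proceedings of FOCS*. arXiv:2107.08444.

Alon, N., & Kleitman, D. (1992). Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, *96*.

Cohen, A., DeVore, R., Petrova, G., & Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, *22*.

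Cormode, G., & Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, *55*.

DeVore, R., Howard, R., & Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, *63*.

Godefroy, G., & Kalton, N. (2003). Lipschitz-free Banach spaces. *Studia Mathematica*, *159*.

Gordon, G. (1995). Stable function approximation in dynamic programming. *Proceedings of ICML*.

Kaimanovich, V., & Vershik, A. (1983). Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, *11*.

Kalton, N., & Peck, N. (1979). Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS*, *255*.

Kashin, B., Konyagin, S., & Temlyakov, V. (2023). Sampling discretization of the uniform norm. *Constructive Approximation*, *57*.

Kautz, W., & Singleton, R. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, *10*.

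Korovkin, P. (1953). On convergence of linear positive operators in the space of continuous functions. *Doklady Akademii Nauk SSSR*, *90*.

Krieg, D., Novak, E., & Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.

Krieg, D., Pozharska, K., Ullrich, M., & Ullrich, T. (2024). Sampling projections in the uniform norm. arXiv:2401.02220.

Marchuk, A., & Osipenko, K. (1975). Best approximation of functions specified with an error at a finite number of points. *Mathematical Notes*, *17*.

McShane, E. (1934). Extension of range of functions. *Bulletin of the AMS*, *40*.

Meyn, S., & Tweedie, R. (1993). *Markov chains and stochastic stability*. Springer.

Neumayer, S., Pozharska, K., & Ullrich, T. (2026). Greedy sampling designs via reduced basis methods: Optimal recovery in the uniform norm. arXiv:2609.01578.

Ribe, M. (1979). Examples for the nonlocally convex three space problem. *Proceedings of the AMS*, *73*.

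Singh, S., Jaakkola, T., & Jordan, M. (1995). Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems 7*.

Szepesvári, C. (2001). *Convergent reinforcement learning with value function interpolation*. Technical report, Mindmaker Ltd.

Szepesvári, C., & Smart, W. (2004). Interpolation-based Q-learning. *Proceedings of ICML*.

Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, *16*.

Tsitsiklis, J., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, *22*.

Zanette, A., Lazaric, A., Kochenderfer, M., & Brunskill, E. (2019). Limiting extrapolation in linear approximate value iteration. *Advances in Neural Information Processing Systems 32*.
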